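\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\HT}{\mathcal{H}^2_T}
\newcommand{\tr}{\operatorname{tr}}

\title{Dynamic Stackelberg Games with a Convex Follower\\
Are Solved by a Finite-Dimensional Hamilton--Jacobi Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an open-loop stochastic Stackelberg game the leader commits to an adapted process, and the follower responds to that whole process. The leader's problem is therefore time-inconsistent. We show that it is nevertheless solved by one partial differential equation in twice the state dimension. We assume compact action sets, regular data, and a follower whose cost is convex in his own control. The horizon is arbitrary, the leader's problem need not be convex, and both players may control a possibly degenerate volatility. The leader's optimal cost over all adapted controls, with ties among nearly optimal responses broken in her favour, is given by the least viscosity supersolution of an explicit Isaacs equation on $\R^{2d}$. A monotone scheme produces nearly optimal controls. For affine dynamics and a strongly convex follower who acts only on the drift, the Hamiltonian has a closed form, and the value is the unique viscosity solution whose gradient grows at most linearly. For a class of games with additive noise, we show that an exact equilibrium exists with public randomization, and in a Brownian filtration after an arbitrarily small exogenous shock to the leader's cost. Without either, it can fail to exist even when both running costs are convex.
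\end{abstract}

\section{Introduction}

In a Stackelberg game, the leader (she) commits to a strategy and the follower (he) then optimizes against it. Dynamic versions are the standard model of policy under commitment~\cite{KP,MM}. We study the adapted open-loop formulation~\cite{Yong,BCS}. The leader chooses $u^0$ and the follower chooses $u^1$, both adapted to a Brownian motion $W$. The state is
\begin{equation}\label{eq:state}
dX_s=f(X_s,u^0_s,u^1_s)\,ds+\sigma(X_s,u^0_s,u^1_s)\,dW_s ,
\end{equation}
and player $i$ minimizes an expected cost $J_i$ with running cost $L_i$ and terminal cost $g_i$. When the follower has a unique best response $U^\star(u^0)$, the leader minimizes $J_0(u^0,U^\star(u^0))$. The response today depends on what she has promised for tomorrow, so dynamic programming in the variable $X$ fails. Outside the linear-quadratic case, the theory consists mostly of necessary conditions.

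Alvarez, Ekren, Kratsios and Yang~\cite{AEKY} attack this difficulty by approximating $U^\star$ with a neural operator, uniformly on a compact set of processes. They reach the unrestricted game only as a limit of such restrictions. As they point out, their method does not decide whether that game has an equilibrium or whether the approximate equilibria converge. Their guarantee for unsupervised training also presupposes that the network is already close to $U^\star$.

This paper shows that, for a convex follower, the operator $U^\star$ can be replaced by one function $V(t,x,p)$ of $2d+1$ real variables. To illustrate, let $dX_s=(u^0_s+u^1_s)\,ds+dW_s$, with actions in a compact set $\A_0$ and a compact convex set $\A_1$. Let the follower pay $\frac12|u^1_s|^2$ per unit time and a smooth convex terminal cost. Then the leader's optimal cost is $V(0,X_0,0)$, where $V$ is the viscosity solution of
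\begin{equation}\label{eq:intro}
\begin{gathered}
\partial_tV+\tfrac12\Delta_xV+\min_{a\in\A_0}\big\{L_0(x,a,\hat b)+(a+\hat b)\cdot\nabla_xV\big\}=0,
\qquad \hat b=\operatorname{proj}_{\A_1}(-\nabla_pV),\\
V(T,x,p)=g_0(x)+p\cdot\nabla g_1(x).
\end{gathered}
\end{equation}
This equation is semilinear, is posed on the whole space, and carries no state or target constraint. The variable $p$ is a Lagrange multiplier for the follower's first-order condition.

A Lagrangian calculation suggests~\eqref{eq:intro} but does not justify it. The leader's problem is not convex, so one expects a duality gap, and $\nabla_pV$ can be discontinuous. In fact the corresponding equation can give the wrong value for a deterministic game with deterministic controls (Appendix~\ref{s:counter}). Our main point is that in a Brownian filtration there is no gap, and the viscosity solution selects the leader's global optimum.

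Our first main result (Theorem~\ref{thm:main}) proves this for regular games with compact action sets and a convex follower, with both controls allowed in the volatility. It does not require the best response to be unique or continuous. Theorem~\ref{thm:explicit} gives the closed-form equation for affine games in which a strongly convex follower acts on the drift. Its residual is an unsupervised certificate for the value (Corollary~\ref{cor:cert}). Theorem~\ref{thm:play} turns a monotone scheme into nearly optimal controls. Theorem~\ref{thm:exist} treats existence and convergence for additive games, and shows that both can fail in the Brownian filtration.

\paragraph{Organization of Paper}
\begin{enumerate}
\item[(i)] Sections~\ref{s:lit} and~\ref{s:prelim} discuss earlier work and set up the game.
\item[(ii)] Section~\ref{s:main} states the results, and Section~\ref{s:overview} explains the main argument.
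\item[(iii)] Section~\ref{s:examples} gives examples.
\end{enumerate}
Appendix~\ref{s:counter} contains the counterexample and Appendix~\ref{s:proofs} the remaining proofs.

\section{Related Literature}\label{s:lit}

\paragraph{Stochastic Stackelberg Games}
Yong~\cite{Yong} treats linear-quadratic open-loop games with Riccati equations, and Bensoussan, Chen and Sethi~\cite{BCS} prove a maximum principle for nonlinear ones. The leader then controls a forward-backward system. Such problems have been approached through reachable sets~\cite{KMZ}, or by replacing the committed optimum with a time-consistent equilibrium~\cite{WYZ}. For closed-loop strategies, \cite{HHHP} use the follower's continuation utility as a state and obtain a stochastic target problem. Li, Zhang and Zhu~\cite{LZZ} reduce a game with a robust leader to an open-loop zero-sum game, which they study heuristically on the Wasserstein space. We know of no earlier viscosity characterization of the nonlinear open-loop Stackelberg value by a single unconstrained finite-dimensional equation.

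\paragraph{Recursive Multipliers and Lotteries}
Using a multiplier as a state variable is the idea of Marcet and Marimon~\cite{MM}; see also~\cite{PSM}. The work closest to ours is that of Shen, K\"ubler and Zhou~\cite{SKZ}. In discrete time, with finitely many shocks and actions, they show that a sup-inf Bellman equation gives the value of a non-convex problem in which the planner is handed a public lottery. Bloise and Siconolfi~\cite{BSi} make a related connection. Our Hamiltonian has the same order of optimization as theirs. What is new here is the continuous-time equation, its validity for the original game with no added lottery, and the construction of controls from it. Two older ideas are also relevant. Krasovskii and Tret'yakov~\cite{KT} relate feedback values of zero-sum games to random open-loop programs, and Harsanyi~\cite{Har} replaces lotteries by small payoff shocks. That public randomization can restore existence is known for discrete-time games~\cite{HRR}.

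\paragraph{Neural Methods}
The general rates in~\cite{AEKY} are exponential in the reciprocal accuracy. Polynomial rates for structured families of backward equations are studied in~\cite{FK}, and~\cite{YXW} give a deep solver for linear-quadratic Stackelberg games. We prove no bound on network size. Our results change the object to be learned from an operator to a function.

\section*{Notation}
We write $\|u\|^2=\E\int_t^T|u_s|^2ds$ for the norm of $\HT$, the square-integrable predictable processes. The columns of $\sigma$ are $\sigma^j$, and $f_x,f_b,\sigma^j_x,\sigma^j_b$ are Jacobians. For a function of $z=(x,p)$, its gradient is $Dw=(\nabla_xw,\nabla_pw)$. Constants $C$ change from line to line. A constant $C(z)$ grows at most polynomially in $z$ and does not depend on the controls. Dependence on the parameter $\Lambda$ below is shown by a subscript.

\section{Preliminaries}\label{s:prelim}

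\subsection{The Dynamic Stackelberg Game}

Let $W$ be a Brownian motion of dimension $m\ge1$. Let $\A_0\subset\R^{d_0}$ be compact, let $\A_1\subset\R^{d_1}$ be compact and convex, and put $\A=\A_0\times\A_1$. A generic action pair is $(a,b)$. A \emph{control} on $[t,T]$ is an $\A$-valued process $u=(u^0,u^1)$ that is predictable for the augmented filtration of $(W_s-W_t)_{s\ge t}$. Only the values are restricted: unless $\A$ is a point, the set of controls is not compact in $\HT$. By \emph{public randomization} we mean that both players use a larger filtration for which $W$ is still a Brownian motion.

Let $X$ solve~\eqref{eq:state} with $X_t=x\in\R^d$, and set
\[
J_i(t,x;u)=\E\Big[\int_t^TL_i(X_s,u_s)\,ds+g_i(X_T)\Big].
\]
The functions $f,\sigma,L_i$ may also depend on time. We suppress this argument, and extend them to $t<0$ by their values at $t=0$. We often omit $(t,x)$ from $J_i$ and similar quantities.

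\begin{assumption}[Regularity]\label{a:reg}
The functions $f,\sigma,L_i,g_i$ are continuous. The functions $f,\sigma,L_1,g_1$ have jointly continuous first derivatives in $(x,b)$, and those of $f$ and $\sigma$ are bounded. There are $K,q\ge0$ such that, if $\phi$ is $L_0$, $g_0$ or any of these derivatives, then
\begin{equation}\label{eq:lip}
|\phi(x,a,b)-\phi(x',a,b')|\le K(1+|x|+|x'|)^q\,(|x-x'|+|b-b'|).
\end{equation}
\end{assumption}

\begin{assumption}[Convex Follower]\label{a:cvx}
For some $\kappa\ge0$, the map $u^1\mapsto J_1(t,x;u^0,u^1)-\frac\kappa2\|u^1\|^2$ is convex for every $(t,x,u^0)$.
\end{assumption}

If $\kappa>0$, the follower has a unique best response $U^\star(u^0)$. An \emph{equilibrium} is then a minimizer of $u^0\mapsto J_0(u^0,U^\star(u^0))$, together with its response.

Define the follower's \emph{regret} and his \emph{marginal cost of the state} by
\[
R(u)=J_1(u)-\inf_vJ_1(u^0,v),\qquad Y(u)=\nabla_xJ_1(t,x;u).
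\]
Here and below, $v$ ranges over the follower's controls. The function we study is
\begin{equation}\label{eq:V}
V(t,x,p)=\lim_{\varepsilon\downarrow0}\ \inf\big\{J_0(u)+p\cdot Y(u):\ R(u)\le\varepsilon\big\},\qquad p\in\R^d .
\end{equation}
The \emph{Stackelberg value} is $V(0,x,0)$. When $\kappa>0$ it equals $\inf_{u^0}J_0(u^0,U^\star(u^0))$, as Theorem~\ref{thm:main} records. When $\kappa=0$, the definition lets the leader choose among responses with vanishing regret.

\subsection{The Doubled State and Its Hamiltonians}

Given a control $u$, a vector $p\in\R^d$ and a bounded predictable $\R^{d_1}$-valued process $\alpha$, linearize~\eqref{eq:state} along $(X,u)$:
\begin{equation}\label{eq:P}
dP_s=(f_xP_s+f_b\alpha_s)\,ds+\sum_{j=1}^m(\sigma^j_xP_s+\sigma^j_b\alpha_s)\,dW^j_s,\qquad P_t=p.
\end{equation}
The derivative of $J_1$ with respect to $(x,u^1)$ in the direction $(p,\alpha)$ is
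\[
J_1'(u)[p,\alpha]=\E\Big[\int_t^T(\nabla_xL_1\cdot P_s+\nabla_bL_1\cdot\alpha_s)\,ds+\nabla g_1(X_T)\cdot P_T\Big]
=p\cdot Y(u)+J_1'(u)[0,\alpha].
\]
We measure the failure of the follower's first-order condition by the Frank--Wolfe gap
\[
\Gamma(u)=\sup_vJ_1'(u)[0,u^1-v]\ \ge0 .
\]

For $z=(x,p)$, $u=(a,b)\in\A$ and $\alpha\in\R^{d_1}$, let $\mu(z,u,\alpha)$ and $\Sigma(z,u,\alpha)$ be the drift and volatility of $Z=(X,P)$ in~\eqref{eq:state} and~\eqref{eq:P}. Put
\begin{gather*}
\ell(z,u,\alpha)=L_0+\nabla_xL_1\cdot p+\nabla_bL_1\cdot\alpha,\qquad g(z)=g_0(x)+p\cdot\nabla g_1(x),\\
F(u,\alpha)=\ell+\mu\cdot Dw+\tfrac12\tr(\Sigma\Sigma^\top D^2w).
\end{gather*}
For $\Lambda\ge1$, define two functions of $(t,z,Dw,D^2w)$:
\begin{equation}\label{eq:H}
H^\Lambda=\min_{(a,b)\in\A}\ \max_{v\in\A_1}F\big((a,b),\Lambda(b-v)\big),
\qquad
H=\min_{(a,b)\in\A}\ \sup_{\alpha\in\R_+(b-\A_1)}F\big((a,b),\alpha\big).
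\end{equation}
The sets $\Lambda(b-\A_1)$ increase with $\Lambda$, and $\A$ is compact. Hence $H^\Lambda\uparrow H$, where $H$ may equal $+\infty$. Our equations are
\begin{align}
\partial_tw+H^\Lambda(t,z,Dw,D^2w)&=0,\qquad w(T,\cdot)=g,\label{eq:pdeL}\\
\partial_tw+H(t,z,Dw,D^2w)&=0,\qquad w(T,\cdot)=g.\label{eq:pde}
\end{align}
They are understood in the viscosity sense~\cite{CIL} on strips $(t_*,T]\times\R^{2d}$, among functions of polynomial growth. Thus a supersolution of~\eqref{eq:pde} is lower semicontinuous, dominates $g$ at time $T$, and satisfies $\partial_t\varphi+H\le0$ wherever a smooth $\varphi$ touches it from below before time $T$.

\section{Main Results}\label{s:main}

\begin{theorem}[The Equation of the Game]\label{thm:main}
Let Assumption~\ref{a:reg} hold.
\begin{enumerate}
\item[(i)] Equation~\eqref{eq:pdeL} has a unique viscosity solution $w^\Lambda$, and
\begin{equation}\label{eq:rep}
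w^\Lambda(t,x,p)=\inf_u\big\{J_0(u)+p\cdot Y(u)+\Lambda\Gamma(u)\big\}.
\end{equation}
Public randomization does not lower this infimum.
\item[(ii)] Under Assumption~\ref{a:cvx}, $w^\Lambda\uparrow V$ as $\Lambda\to\infty$, and $V$ is the least viscosity supersolution of~\eqref{eq:pde}.
\item[(iii)] If moreover $\kappa>0$, then $0\le V-w^\Lambda\le C(z)/\Lambda$, the function $V$ is continuous, and
\begin{equation}\label{eq:Vstar}
V(t,x,p)=\inf_{u^0}\,(J_0+p\cdot Y)\big(u^0,U^\star(u^0)\big).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{A Closed-Form Equation and an Unsupervised Objective}

When the follower does not control the volatility, the optimization over $b$ and $\alpha$ in~\eqref{eq:H} can be carried out.

\begin{assumption}[Affine Games with a Drift-Controlling Follower]\label{a:aff}
Assumption~\ref{a:reg} holds, with $q=1$ for $L_0,g_0$ and $q=0$ for the derivatives. For each $(t,a)$, the drift $f$ is affine in $(x,b)$, and $\sigma$ is affine in $x$ and independent of $b$. For some $\kappa>0$, the functions $L_1-\frac\kappa2|b|^2$ and $g_1$ are convex in $(x,b)$.
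\end{assumption}

This implies Assumption~\ref{a:cvx} with the same $\kappa$. Let
\[
\hat b(x,a,y)=\operatorname*{argmin}_{b\in\A_1}\big\{L_1(x,a,b)+y\cdot f(x,a,b)\big\}.
\]

\begin{theorem}[Closed-Form Equation]\label{thm:explicit}
Under Assumption~\ref{a:aff}, equation~\eqref{eq:pde} reads
\begin{equation}\label{eq:explicit}
\partial_tV+\min_{a\in\A_0}\Big\{L_0+f\cdot\nabla_xV+p\cdot\big(\nabla_xL_1+f_x^\top\nabla_pV\big)
+\frac12\sum_{j=1}^m\binom{\sigma^j}{\sigma^j_xp}^{\!\top}D^2V\binom{\sigma^j}{\sigma^j_xp}\Big\}=0,
\end{equation}
with the coefficients evaluated at $\big(x,a,\hat b(x,a,\nabla_pV)\big)$. The function $V$ is the unique continuous viscosity solution with terminal value $g$ that satisfies, for some $C$,
\begin{equation}\label{eq:class}
|V(t,z)-V(t,z')|\le C(1+|z|+|z'|)\,|z-z'| .
\end{equation}
\end{theorem}

A smooth candidate for $V$, such as a neural network, can therefore be checked without solving the follower's problem.

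\begin{corollary}[The Residual Certifies the Value]\label{cor:cert}
Under Assumption~\ref{a:aff}, let $\varphi\in C^{1,2}([0,T]\times\R^{2d})$ satisfy~\eqref{eq:class}. Suppose that its residual in~\eqref{eq:explicit} and the difference $\varphi(T,\cdot)-g$ are everywhere at most $\varepsilon$ in absolute value. Then
\[
\Big|\varphi(0,x,0)-\inf_{u^0}J_0\big(u^0,U^\star(u^0)\big)\Big|\le(1+T)\,\varepsilon .
\]
\end{corollary}

This is a sufficient condition. We do not claim that the residual can always be made small.

\subsection{How to Play}\label{s:play}

Fix $\Lambda$ and a grid $t_0<\dots<t_n=T$ of mesh $h<1$. Put $\delta=h^2$ and $\tau_k=t_{k+1}-\delta$. Split $[\tau_k,t_{k+1}]$ into $d$ equal parts, and let $\zeta_k\sim N(0,I_d)$ be the vector of normalized increments of $W^1$ over them. Starting from $w_n=g$, define backwards
\begin{equation}\label{eq:scheme}
w_k(z)=\min_{u=(a,b)\in\A}\ \max_v\ \E\Big[\int_{t_k}^{\tau_k}\ell\big(Z_s,u,\Lambda(b-v_s)\big)\,ds
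+w_{k+1}\big(X_{\tau_k},P_{\tau_k}+\delta\zeta_k\big)\Big].
\end{equation}
Here $Z$ starts from $z$ at time $t_k$, with the constant action $u$ and with $\alpha=\Lambda(b-v)$. Let $u_k(z)$ and $v_k(z,u)$ be Borel optimizers, which exist by Lemma~\ref{l:scheme}.

These define a control $u^{k,z}$ on $[t_k,T]$. The leader keeps a running vector in $\R^{2d}$, initially $z$. On each step $j\ge k$, with current vector $z_j$, she does three things.
\begin{enumerate}
\item She plays, and recommends to the follower, the pair $u_j(z_j)$ until time $t_{j+1}$.
\item She simulates $Z$ from $z_j$ until time $\tau_j$, using the observed $W$ and the process $v_j(z_j,u_j(z_j))$.
\item She sets $z_{j+1}=(X_{\tau_j},P_{\tau_j}+\delta\zeta_j)$.
\end{enumerate}
The control depends on $W$ alone, so it is an admissible open-loop commitment.

\begin{theorem}[Nearly Optimal Controls]\label{thm:play}
Let Assumptions~\ref{a:reg} and~\ref{a:cvx} hold. Let $u_h=(u^0_h,u^1_h)$ be the control above, started from $z=(x,0)$ at $t_0=0$. Then, as $h=T/n\to0$ with $\Lambda$ fixed,
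\[
\limsup J_0(u_h)\le V(0,x,0),\qquad \limsup R(u_h)\le C(x)/\Lambda .
\]
If $\kappa>0$, then also
\[
\limsup J_0\big(u^0_h,U^\star(u^0_h)\big)\le V(0,x,0)+\frac{C(x)}\Lambda,\qquad
\limsup\|u^1_h-U^\star(u^0_h)\|\le\frac{C(x)}\Lambda .
\]
\end{theorem}

\subsection{Existence of Exact Equilibria}

\begin{assumption}[Additive Games]\label{a:add}
Assumption~\ref{a:aff} holds with $f=Mx+M_0a+M_1b$ for constant matrices, and with a constant invertible $d\times d$ matrix $\sigma$. The follower's running cost is $L_1=c_0(x,a)+c_1(b)$ and does not depend on time, and $\nabla_xc_0$ is affine in $a$. The set $\A_0$ is convex. The function $L_0$ is convex in $a$, and is locally Lipschitz in $(t,x,b)$ uniformly in $a$.
\end{assumption}

No convexity of the leader's cost in $x$ or $b$ is assumed, and $T$ is arbitrary. The minimizer $\hat b$ now depends only on $y$.

Let $B$ be a $d$-dimensional Brownian motion independent of $W$, and let $d\Xi_s=M\Xi_s\,ds+dB_s$ with $\Xi_0=0$. In the \emph{$\eta$-perturbed game}, controls are adapted to $(W,B)$, the follower's cost is unchanged, and the leader pays
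\begin{equation}\label{eq:Jeta}
J_0^\eta(u)=J_0(u)+\eta\,\E\Big[\int_0^T\Xi_s\cdot\nabla_xc_0(X_s,u^0_s)\,ds+\Xi_T\cdot\nabla g_1(X_T)\Big].
\end{equation}

\begin{theorem}[Existence and Non-Existence]\label{thm:exist}
Let Assumption~\ref{a:add} hold.
\begin{enumerate}
\item[(i)] There is a public randomization under which an equilibrium exists, and its cost is $V(0,x,0)$. Every minimizing sequence $(u^{0,n},U^\star(u^{0,n}))$ has a subsequence that converges in law to such an equilibrium. Here the paths of $u^0$ carry the weak topology of $L^2(0,T)$, and those of $u^1$ the strong one.
\item[(ii)] For every $\eta>0$, the $\eta$-perturbed game has an equilibrium. It has the feedback form
\[
u^0_s=\hat a(s,X_s,P_s),\qquad u^1_s=\hat b\big(\nabla_pw(s,X_s,P_s)\big),
\]
where $w$ is a classical solution of~\eqref{eq:explicit} with the added term $\frac{\eta^2}2\Delta_pw$, the function $\hat a$ attains the minimum there, and $(X,P)$ is the strong solution of~\eqref{eq:fb} below. Its unperturbed cost is at most $V(0,x,0)+C(x)\eta$.
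\item[(iii)] There is such a game, with $d=1$, $g_0=g_1=0$, and both running costs convex in $(x,b)$ and strongly convex in the player's own action, that has no equilibrium in the filtration of $W$. The leader's running cost is even jointly convex in $(x,a,b)$. In this game no minimizing sequence has a subsequence converging in $\HT$, and restricting the leader to any compact set of controls strictly increases her optimal cost.
\end{enumerate}
\end{theorem}

\section{Overview of Proof for Theorems~\ref{thm:main} and~\ref{thm:play}}\label{s:overview}

Introduce a fictitious opponent who tests the recommendation $u^1$ against a deviation $v$. The resulting zero-sum game has payoff
\[
\cJ(t,z;u,v)=\E\Big[\int_t^T\ell\big(Z_s,u_s,\Lambda(u^1_s-v_s)\big)\,ds+g(Z_T)\Big].
\]
By linearity of~\eqref{eq:P},
\begin{equation}\label{eq:sup}
\sup_v\cJ(t,z;u,v)=J_0(u)+p\cdot Y(u)+\Lambda\Gamma(u).
\end{equation}
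The Isaacs equation~\eqref{eq:pdeL} describes this game when the leader observes $P$ and reacts to it. In~\eqref{eq:rep} she must commit without seeing $P$. We have to show that this information is worth nothing to her.

By~\eqref{eq:sup}, the cost of any commitment is an affine function of $p$, and it lies above the feedback value. Suppose a commitment attains the feedback value at some $p$ where that value is differentiable. Its cost is then the tangent plane at $p$. Now let the leader simulate the opponent's best move over one step, and continue as if he had made it. If he moves differently, he is paid according to the tangent plane. His best move maximizes this linearized payoff too, by its first-order condition, so he gains nothing.

The argument breaks down at kinks in $p$, and this is where a duality gap could arise. The small Gaussian kick $\delta\zeta_k$ ensures that the simulated multiplier avoids the kinks almost surely. The kicks are read from $W$ on intervals of total length $O(h)$, so they cost nothing in the limit.

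\section{Examples of Games Satisfying Assumption~\ref{a:cvx}}\label{s:examples}

\begin{example}[Affine Dynamics]
Let $f$ and $\sigma$ be affine in $(x,b)$, with coefficients depending continuously on $(t,a)$. If $L_1-\frac\kappa2|b|^2$ and $g_1$ are convex in $(x,b)$, then Assumption~\ref{a:cvx} holds, because $X$ is affine in $u^1$. This is the structure of the convex examples in~\cite{AEKY}. It includes linear-quadratic games with compact convex action constraints and a convex follower's cost, and the game behind~\eqref{eq:intro}.
\end{example}

\begin{example}[A Follower Who Controls the Volatility]
Let $d=m=1$, $f=a$, $\sigma=b$ and $L_1=b^2/2$, with $g_1$ convex. Then
\[
F=L_0+aV_x+\tfrac12b^2V_{xx}+\alpha b(1+V_{xp})+\tfrac12\alpha^2V_{pp}.
\]
If $b$ is interior to $\A_1$ and $V_{pp}<0$, the last two terms have supremum $b^2(1+V_{xp})^2/(2|V_{pp}|)$. This singularity is why Theorem~\ref{thm:main} is stated with supersolutions.
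\end{example}

\begin{example}[A Discontinuous Best Response]
The counterexample in~\cite{AEKY} has $L_1=ab$ and $L_0=-b$ on $[0,1]^2$. With these running costs and no terminal costs, Assumption~\ref{a:cvx} holds with $\kappa=0$. Taking $f=\sigma=0$, we get $H=\min\{-b:ab=0\}=-1$, and so $V=-(T-t)$. The jump of the response at $a=0$ causes no difficulty.
\end{example}

\section{Conclusion}

For regular games with compact action sets and a convex follower, the open-loop Stackelberg value solves a Hamilton--Jacobi equation in $2d$ space variables, and a monotone scheme gives nearly optimal play. Restricting the leader to a compact set of processes is unnecessary for this, and can be strictly costly. Exact equilibria may require a lottery that a Brownian filtration can approximate but cannot perform.

\subsection*{Future Research}
We have not proved a rate in $h$ for the scheme~\eqref{eq:scheme}, nor treated unbounded action sets. Theorem~\ref{thm:exist}(ii) restores existence by adding a new source of noise. We do not know whether a generic perturbation of $L_0$ alone would suffice.

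\appendix

\section{Counterexample}\label{s:counter}

\begin{proof}[Proof of Theorem~\ref{thm:exist}(iii)]
Take $T=2$, $\A_0=[-1,1]$, $\A_1=[0,2]^2$, $g_0=g_1=0$, and
\[
f=b_1-b_2,\qquad\sigma=1,\qquad L_1=\tfrac12|b|^2-ax,\qquad L_0=\tfrac12a^2+(1-t)(b_1+b_2).
\]
The follower buys and sells an asset on which the leader pays a dividend. She dislikes trading volume before time $1$ and likes it afterwards. Assumption~\ref{a:add} and the stated convexity properties hold.

Write $a=u^0$ and $S_t=\E[\int_t^2a_s\,ds\mid\mathcal F_t]$, so that $|S_t|\le2$. By Fubini's theorem, the follower minimizes $\E\int_0^2\big(\frac12|b_t|^2-(b_{1,t}-b_{2,t})S_t\big)dt$. Hence $U^\star(a)=(S^+,S^-)$, and the leader's cost is
\[
j(a)=\E\int_0^2\Big(\tfrac12a_t^2+(1-t)|S_t|\Big)dt .
\]
Let $\theta(t)=(t-1)^2/2$. For $t>1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E|S_t|\le\E\int_t^2|a_s|\,ds .
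\end{equation}
Multiply by $t-1$, integrate, and use $\frac12\int_1^2\theta^2=\frac1{40}$. This gives
\[
j(a)\ge\E\int_0^1\Big(\tfrac12a_t^2+(1-t)|S_t|\Big)dt+\frac12\,\E\int_1^2\big(|a_t|-\theta(t)\big)^2dt-\frac1{40}.
\]
The controls $a_t=\theta(t)\operatorname{sign}(W_{1+\varepsilon}-W_1)\mathbf 1_{\{t>1+\varepsilon\}}$ have $S=0$ on $[0,1]$, and their costs tend to $-\frac1{40}$ as $\varepsilon\downarrow0$. Thus $\inf j=-\frac1{40}$.

Suppose the infimum is attained. Then $S=0$ a.e.\ on $[0,1]$, $|a|=\theta$ a.e.\ on $[1,2]$, and~\eqref{eq:jensen} is an equality for a.e.\ $t>1$. So $\E|S_t|$ jumps from $0$ to $\int_1^2\theta=\frac16$ at $t=1$. But martingales of a Brownian filtration are continuous, so $S$ is continuous and bounded. This is a contradiction.

The functional $j$ is continuous on $\HT$. It therefore attains its minimum on every nonempty compact set of controls, and any limit point of a minimizing sequence would be a minimizer. The last two claims follow.
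\end{proof}

A fair coin tossed publicly at time $1$ attains $-\frac1{40}$. The functional $j$ is the same for $\sigma=0$, so Theorem~\ref{thm:explicit} gives $V(0,x,0)=-\frac1{40}$ in that case too. Over deterministic controls, $j$ attains its minimum by weak lower semicontinuity, so that minimum is strictly larger. The access to a Brownian filtration in Theorem~\ref{thm:main} is thus essential.

\section{Proofs}\label{s:proofs}

\subsection{Continuous Dependence and the First-Order Gap}

\begin{lemma}\label{l:est}
Under Assumption~\ref{a:reg} the following hold, with or without public randomization. Let $\alpha$ range over predictable processes bounded by $\operatorname{diam}\A_1$.
\begin{enumerate}
\item[(a)] $|J_0|+|Y|\le C(x)$ and $|J_1'(u)[0,\alpha]|\le C(x)\|\alpha\|$.
\item[(b)] If $u$ and $\tilde u$ have the same leader's component, then
\[
|J_0(u)-J_0(\tilde u)|+\big|J_1'(u)[p,\alpha]-J_1'(\tilde u)[p,\alpha]\big|\le C(z)\,\|u^1-\tilde u^1\| .
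\]
\item[(c)] $J_0$, $Y$ and $\Gamma$ are continuous in $u\in\HT$.
\end{enumerate}
\end{lemma}

\begin{proof}
The equation for $X$ is Lipschitz, and the equation for $P$ is linear with bounded coefficients. Hence $\sup_s|Z_s|$ has moments of all orders bounded by $C(z)$, and $\E\sup_s|P_s|^2\le C(|p|^2+\|\alpha\|^2)$. This gives (a).

In (b), Gronwall's inequality bounds $\sup_s|X_s-\tilde X_s|$ in $L^2$ by $C\|u^1-\tilde u^1\|$. The difference $P-\tilde P$ solves a linear equation with bounded coefficients. By~\eqref{eq:lip}, its forcing terms are at most $N(|X_s-\tilde X_s|+|u^1_s-\tilde u^1_s|)$, where $N$ is a random variable whose moments are bounded by $C(z)$. The Burkholder--Davis--Gundy and H\"older inequalities bound $\sup_s|P_s-\tilde P_s|$ in $L^{3/2}$ by $C(z)\|u^1-\tilde u^1\|$. One more use of H\"older's inequality gives (b).

If $u_n\to u$, the states and the coefficients of~\eqref{eq:P} converge in every $L^r$ by dominated convergence. The same estimates give $J_0(u_n)\to J_0(u)$ and $J_1'(u_n)[p,\alpha]\to J_1'(u)[p,\alpha]$, uniformly in $\alpha$. With (a), this proves (c).
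\end{proof}

\begin{lemma}[Gap and Regret]\label{l:gap}
Under Assumption~\ref{a:reg}, with or without public randomization,
\[
\Gamma\le R/\theta+C(x)\theta\qquad\text{for all }\theta\in(0,1].
\]
Under Assumption~\ref{a:cvx} we also have $R\le\Gamma$. If $\kappa>0$, then $\frac\kappa2\|u^1-U^\star(u^0)\|^2\le R(u)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:est}(b), the function $\theta\mapsto J_1(u^0,u^1+\theta(v-u^1))$ has a $C(x)$-Lipschitz derivative. Hence
\[
-R(u)\le J_1\big(u^0,u^1+\theta(v-u^1)\big)-J_1(u)\le-\theta J_1'(u)[0,u^1-v]+C(x)\theta^2 .
\]
Taking the supremum over $v$ gives the first claim. The others are the tangent inequality for a convex function and the quadratic growth of a strongly convex function around its minimizer.
\end{proof}

\subsection{Comparison}

\begin{lemma}\label{l:comp}
Under Assumption~\ref{a:reg}, every subsolution $\underline w$ of~\eqref{eq:pdeL} lies below every supersolution $\overline w$. The same holds over a ball in $\R^{2d}$ if $\underline w\le\overline w$ on its lateral boundary.
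\end{lemma}

\begin{proof}
On a ball, $\mu$, $\Sigma$ and $\ell$ are Lipschitz in $z$, uniformly in $(t,u,v)$. So $H^\Lambda$ satisfies the structure condition (3.14) of~\cite{CIL}, by Example~3.6 there. The parabolic comparison theorem \cite[Theorem~8.2]{CIL} gives the claim on balls.

Since $\mu$ and $\Sigma$ grow linearly, $\psi=e^{\lambda(T-t)}(1+|z|^2)^r$ satisfies $\partial_t\psi+\mu\cdot D\psi+\frac12\tr(\Sigma\Sigma^\top D^2\psi)\le0$ for all $(u,v)$, once $\lambda=\lambda(r,\Lambda)$ is large. Thus $\overline w+\varepsilon\psi$ is a supersolution. For large $r$ it exceeds $\underline w$ outside a ball. Apply the local result and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{The Scheme Solves a Commitment Problem Exactly}

Keep the notation of Section~\ref{s:play}. We define a \emph{paused game}. On each interval $[t_j,\tau_j]$, the state $Z$ moves and the payoff accrues as in $\cJ$. On $(\tau_j,t_{j+1})$, the state is frozen and no payoff accrues. At time $t_{j+1}$, the component $P$ jumps by $\delta\zeta_j$. Write $\hat\cJ_k(z;u,v)$ for the payoff when this game starts from $z$ at time $t_k$.

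The pauses have total length $O(h)$, and the jumps have total size $O(h)$ in every $L^r$. A stochastic integral over the pauses is $O(\sqrt h)$ in every $L^r$. The estimates in the proof of Lemma~\ref{l:est} therefore give, uniformly in $u$, $v$ and the filtration,
\begin{equation}\label{eq:pause}
|\hat\cJ_k(z;u,v)-\cJ(t_k,z;u,v)|\le C_\Lambda(z)\sqrt h,\qquad
|\hat\cJ_k(z;u,v)-g(z)|\le C_\Lambda(z)\sqrt{T-t_k}.
\end{equation}
A \emph{step control} is one that is constant on each $(t_j,t_{j+1}]$, with a value known at time $t_j$.

\begin{lemma}[Observing the Multiplier Has No Value]\label{l:scheme}
Let Assumption~\ref{a:reg} hold.
\begin{enumerate}
\item[(a)] Each $w_k$ is continuous, of polynomial growth, and concave in $p$. Borel optimizers in~\eqref{eq:scheme} exist.
\item[(b)] Every step control $u$, even with public randomization, satisfies $\sup_v\hat\cJ_k(z;u,v)\ge w_k(z)$.
\item[(c)] The control $u^{k,z}$ satisfies $\sup_v\hat\cJ_k(z;u^{k,z},v)=w_k(z)$.
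\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 - Concavity and Optimizers.}
The terminal function $g$ is affine in $p$. Suppose $w_{k+1}$ has the three properties in (a), and put
\[
\bar w_{k+1}(x,p)=\E\,w_{k+1}(x,p+\delta\zeta_k).
\]
This function has the same properties and is smooth in $p$. A concave function is differentiable almost everywhere, and polynomial growth of the function gives polynomial growth of its gradient. Hence
\begin{equation}\label{eq:grad}
\nabla_p\bar w_{k+1}(x,p)=\E\,\nabla_pw_{k+1}(x,p+\delta\zeta_k).
\end{equation}

Let $Q(z,u,v)$ be the expectation in~\eqref{eq:scheme}. For fixed $(x,u)$, the process $X$ does not depend on $(p,v)$, while $P$ and $\ell$ are affine in $(p,v)$. So $Q$ is jointly concave in $(p,v)$. Its maximum over the convex set of processes $v$ is concave in $p$, and so is the minimum of that over $u$.

By the moment bounds, $Q$ has polynomial growth and is continuous in $(z,u)$, uniformly in $v$. It is concave and norm-continuous in $v$, hence weakly upper semicontinuous. The processes $v$ form a weakly compact metrizable set. So $w_k$ is continuous, and both extrema are attained. An upper semicontinuous function maximized over a compact metric space has a Borel maximizer \cite[Proposition~7.33]{BSh}, which gives the optimizers. This proves (a).

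\textbf{Step 2 - The Lower Bound.}
On step $j$, let the opponent use $v_j(Z_{t_j},u)$, where $u$ is the current value of the step control. The increments of $W$ after $t_j$ are independent of the past. So the conditional expectation at time $t_j$ of the running payoff on this step, plus $w_{j+1}(Z_{t_{j+1}})$, is at least $w_j(Z_{t_j})$. Summing over $j$ gives (b).

\textbf{Step 3 - Optimal Commitments Are Tangent Planes.}
We prove (c) by backward induction. It is trivial for $k=n$. Assume it for $k+1$, and fix $z'=(x',p')$. Keep the control $u^{k+1,z'}$ fixed, and move the initial value of $P$ from $p'$ to $p''$. By linearity, the payoff changes by $y(z')\cdot(p''-p')$, for a vector $y(z')$ that does not depend on $v$. By (b) and the induction hypothesis, for all $p''$,
\begin{equation}\label{eq:tangent}
w_{k+1}(x',p'')\le\sup_v\hat\cJ_{k+1}\big(x',p'';u^{k+1,z'},v\big)=w_{k+1}(z')+y(z')\cdot(p''-p').
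\end{equation}
So $y(z')$ is a supergradient of $w_{k+1}(x',\cdot)$ at $p'$. For every $x'$, it equals $\nabla_pw_{k+1}(x',p')$ for Lebesgue-almost every $p'$.

\textbf{Step 4 - No Deviation Gains.}
Fix $z$, and put $u=u_k(z)$ and $v^*=v_k(z,u)$. Let $v$ be any deviation on $[t_k,T]$. Write $(X,P^*)$ and $(X,P^v)$ for the states at time $\tau_k$ under $v^*$ and $v$. Their first components agree. Write $I^*$ and $I^v$ for the running payoffs on $[t_k,\tau_k]$.

After time $t_{k+1}$, the control $u^{k,z}$ continues as $u^{k+1,z'}$ with $z'=(X,P^*+\delta\zeta_k)$. Under the deviation $v$, the state of the paused game at that time is $(X,P^v+\delta\zeta_k)$. Condition on the path of $W$ up to $t_{k+1}$ and use the equality in~\eqref{eq:tangent}:
\[
\hat\cJ_k(z;u^{k,z},v)\le\E\big[I^v+w_{k+1}(z')+y(z')\cdot(P^v-P^*)\big].
\]
The vector $\zeta_k$ has a density and is independent of $(X,P^*,P^v)$. Hence $y(z')=\nabla_pw_{k+1}(z')$ almost surely. Averaging over $\zeta_k$ with~\eqref{eq:grad}, the right-hand side becomes
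\[
\E\big[I^*+\bar w_{k+1}(X,P^*)\big]+\E\big[I^v-I^*+\nabla_p\bar w_{k+1}(X,P^*)\cdot(P^v-P^*)\big].
\]
The first term is $w_k(z)$. The second is the right derivative at $\theta=0$ of $Q(z,u,v^*+\theta(v-v^*))$. It is nonpositive because $v^*$ is a maximizer. Thus $\hat\cJ_k(z;u^{k,z},v)\le w_k(z)$ for all $v$, and (b) gives equality of the supremum.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:play}}

\begin{proof}
\textbf{Step 1 - Convergence of the Scheme.}
We use the method of Barles and Souganidis~\cite{BSo}: the upper and lower half-relaxed limits of a monotone, stable and consistent scheme are a subsolution and a supersolution. Schemes with one piecewise constant player go back to~\cite{FS}.

Let $\mathcal S_k$ be the map $w_{k+1}\mapsto w_k$ in~\eqref{eq:scheme}. It is monotone and commutes with adding constants. Let $\varphi$ be smooth, with derivatives of polynomial growth. Since $\delta=o(h)$, It\^o's formula gives
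\[
\mathcal S_k[\varphi(t_{k+1},\cdot)](z)=\varphi(t_k,z)+h\big(\partial_t\varphi+H^\Lambda(\cdot,D\varphi,D^2\varphi)\big)(t_k,z)+o(h),
\]
locally uniformly. By Lemma~\ref{l:scheme}(c) and~\eqref{eq:pause},
\[
|w_k(z)-g(z)|\le C_\Lambda(z)\sqrt{T-t_k}.
\]
This gives stability. It also lets us modify test functions polynomially far from the contact point, so that local extrema become global. The half-relaxed limits as $h\to0$ are therefore a subsolution and a supersolution of~\eqref{eq:pdeL}, with polynomial growth and terminal value $g$. By Lemma~\ref{l:comp} they coincide. So the scheme converges locally uniformly to the unique solution $w^\Lambda$.

\textbf{Step 2 - The Representation.}
Fix $t<T$, and take $t_0=t$ and $h=(T-t)/n$. By Lemma~\ref{l:scheme}(c) with $k=0$, \eqref{eq:pause} and~\eqref{eq:sup}, the control $u_h$ generated from $z$ satisfies
\begin{equation}\label{eq:achieve}
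J_0(u_h)+p\cdot Y(u_h)+\Lambda\Gamma(u_h)\le w_0(z)+C_\Lambda(z)\sqrt h\ \longrightarrow\ w^\Lambda(t,z).
\end{equation}
Conversely, let $u$ be any control, possibly with public randomization. It is the limit in $\HT$ of step controls on these grids. Apply Lemma~\ref{l:scheme}(b) and~\eqref{eq:pause} to them, and pass to the limit with Lemma~\ref{l:est}(c). We obtain
\begin{equation}\label{eq:lower}
J_0(u)+p\cdot Y(u)+\Lambda\Gamma(u)\ge w^\Lambda(t,z).
\end{equation}
This proves Theorem~\ref{thm:main}(i).

\textbf{Step 3 - The Limit in $\Lambda$.}
By~\eqref{eq:rep}, $w^\Lambda$ increases with $\Lambda$. If $R(u)\le\varepsilon\le1$, Lemma~\ref{l:gap} gives $\Gamma(u)\le C(x)\sqrt\varepsilon$. Hence $w^\Lambda\le V\le C(z)$. Since $|J_0+p\cdot Y|\le C(z)$, any $1/\Lambda$-minimizer in~\eqref{eq:rep} has $R\le\Gamma\le C(z)/\Lambda$. By~\eqref{eq:V}, $\lim_\Lambda w^\Lambda\ge V$. Thus $w^\Lambda\uparrow V$.

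Fix $\Lambda_0$. For $\Lambda\ge\Lambda_0$ we have $H^{\Lambda_0}\le H^\Lambda$, so $w^\Lambda$ is a supersolution of the equation with $H^{\Lambda_0}$. An increasing limit of continuous functions equals their lower half-relaxed limit. So $V$ is also a supersolution of that equation \cite[Lemma~6.1]{CIL}. As $H=\sup_{\Lambda_0}H^{\Lambda_0}$, it is a supersolution of~\eqref{eq:pde}. Any other supersolution of~\eqref{eq:pde} is a supersolution of~\eqref{eq:pdeL} for every $\Lambda$. By Lemma~\ref{l:comp} it dominates every $w^\Lambda$, and hence $V$. This proves (ii).

\textbf{Step 4 - Strong Convexity.}
Let $\kappa>0$, and let $V^\star$ be the right-hand side of~\eqref{eq:Vstar}. Best responses have zero regret, so $V\le V^\star$. Given $u$, put $r=\|u^1-U^\star(u^0)\|$. Lemmas~\ref{l:est}(b) and~\ref{l:gap} give
\begin{equation}\label{eq:quad}
(J_0+p\cdot Y+\Lambda\Gamma)(u)\ge(J_0+p\cdot Y)\big(u^0,U^\star(u^0)\big)-C(z)r+\tfrac12\kappa\Lambda r^2 .
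\end{equation}
The last two terms sum to at least $-C(z)^2/(2\kappa\Lambda)$. After renaming the constant,
\[
V^\star-C(z)/\Lambda\le w^\Lambda\le V\le V^\star .
\]
This proves (iii). Continuity follows from locally uniform convergence.

\textbf{Step 5 - Proof of Theorem~\ref{thm:play}.}
By~\eqref{eq:achieve} with $p=0$,
\[
J_0(u_h)+\Lambda\Gamma(u_h)\le V(0,x,0)+o(1).
\]
The first two claims follow from $0\le R\le\Gamma$ and $|J_0|\le C(x)$. If $\kappa>0$, then~\eqref{eq:quad} gives the third. Since $J_0(u^0_h,U^\star(u^0_h))\ge V(0,x,0)$, it also gives $\frac12\kappa\Lambda r^2-C(x)r\le o(1)$, which is the fourth.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit} and Corollary~\ref{cor:cert}}

\begin{proof}
\textbf{Step 1 - The Hamiltonian.}
Write $Dw=(\xi,y)$ and $\phi(b)=L_1(x,a,b)+y\cdot f(x,a,b)$. Since $\sigma_b=0$,
\[
F\big((a,b),\alpha\big)=F\big((a,b),0\big)+\alpha\cdot\nabla\phi(b).
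\]
The quantity $\max_{v\in\A_1}(b-v)\cdot\nabla\phi(b)$ vanishes at $b=\hat b$. Taking $v=\hat b$ shows that it is always at least $\kappa|b-\hat b|^2$. So the supremum over $\alpha$ in~\eqref{eq:H} is finite only at $b=\hat b$, which gives~\eqref{eq:explicit}.

The function $F((a,b),0)$ is Lipschitz in $b$ with constant $C(1+|z|+|\xi|)$. Therefore
\begin{equation}\label{eq:Hdiff}
0\le H-H^\Lambda\le C(1+|z|+|\xi|)^2/\Lambda .
\end{equation}
Also, $\hat b$ is uniformly Lipschitz in $y$. Changing first $y$, then $\xi$, then the Hessian $N$, we get
\begin{equation}\label{eq:Hlip}
\begin{aligned}
|H(t,z,\xi,y,N)-H(t,z,\xi',y',N')|\le{}&C(1+|z|+|\xi|)\,|y-y'|+C(1+|z|)\,|\xi-\xi'|\\
&+C(1+|z|^2)\,|N-N'|.
\end{aligned}
\end{equation}

\textbf{Step 2 - $V$ Is a Solution in the Stated Class.}
Both $w^\Lambda\to V$ and $H^\Lambda\to H$ hold locally uniformly, so $V$ is a viscosity solution.

Under Assumption~\ref{a:aff}, $X$ is affine in $(x,u^1)$, and $P$ does not depend on $(x,u^1)$. Hence $J_1'[p,\alpha]$ is Lipschitz in $(x,u^1)$ with constant $C(|p|+\|\alpha\|)$. Fix $u^0$, and let $\Delta$ be the difference of the best responses from $x$ and $x'$. Adding their first-order conditions gives $\kappa\|\Delta\|^2\le C|x-x'|\,\|\Delta\|$. So along best responses $Y$ is Lipschitz in $x$ and of linear growth, while $J_0$ is Lipschitz with constant $C(1+|x|+|x'|)$. These bounds are uniform in $u^0$, so~\eqref{eq:Vstar} gives~\eqref{eq:class}.

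\textbf{Step 3 - Uniqueness.}
Every supersolution dominates $V$ by Theorem~\ref{thm:main}(ii). Let $w$ be a continuous subsolution satisfying~\eqref{eq:class}. Any test function touching $w$ has $|\xi|\le C(1+|z|)$ at the contact point. Put $\psi=e^{\lambda(T-t)}(1+|z|^2)^2$. By~\eqref{eq:Hlip}, there is a $\lambda$ such that $w-\varepsilon\psi$ is a subsolution of~\eqref{eq:pde} for every $\varepsilon>0$.

Fix $\varepsilon$. The function $w^1$ has quadratic growth by~\eqref{eq:rep}. So $w-\varepsilon\psi\le w^1\le w^\Lambda$ outside an open ball that does not depend on $\Lambda$. On that ball $w-\varepsilon\psi$ is Lipschitz in $z$. By~\eqref{eq:Hdiff}, for a constant $C_\varepsilon$ independent of $\Lambda$, the function
\[
w-\varepsilon\psi-C_\varepsilon(T-t)/\Lambda
\]
is a subsolution of~\eqref{eq:pdeL} there. By Lemma~\ref{l:comp} it is at most $w^\Lambda\le V$. Let $\Lambda\to\infty$ and then $\varepsilon\downarrow0$ to get $w\le V$.

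For Corollary~\ref{cor:cert}, the functions $\varphi-\varepsilon(1+T-t)$ and $\varphi+\varepsilon(1+T-t)$ are a subsolution and a supersolution. By the two comparisons just used, they enclose $V$ for $t>0$, and at $t=0$ by continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}(i) and (ii)}

We first record the follower's optimality condition, which is valid in any filtration. Given a control $u$, call a square-integrable predictable process $(Y_s)$ an \emph{adjoint process} if
\begin{equation}\label{eq:adj}
\E\int_0^T\Phi_s\cdot\Big(Y_s-\nabla g_1(X_T)-\int_s^T\big(\nabla_xc_0(X_r,u^0_r)+M^\top Y_r\big)dr\Big)ds=0
\end{equation}
for all bounded predictable $\Phi$. This is the weak form of a linear backward equation. Take $\Phi=MP+M_1\alpha$, with $P$ from~\eqref{eq:P} and $p=0$, and integrate by parts:
\[
J_1'(u)[0,\alpha]=\E\int_0^T\big(\nabla c_1(u^1_s)+M_1^\top Y_s\big)\cdot\alpha_s\,ds .
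\]
By convexity, $u^1$ is the best response if and only if $u^1_s=\hat b(Y_s)$ almost everywhere.

\begin{proof}[Proof of Theorem~\ref{thm:exist}(i)]
Let $u^{0,n}$ be a minimizing sequence, with states $X^n$ and adjoint processes $Y^n$ under the best responses. Their suprema have moments of all orders, bounded in $n$.

Each $Y^n$ is a martingale plus an absolutely continuous process. Orthogonality of martingale increments gives $\E\int_0^{T-r}|Y^n_{s+r}-Y^n_s|^2ds\le Cr$. So $Y^n$ is bounded in $L^2(\Omega;H^{1/4}(0,T))$, and hence tight in $L^2(0,T)$. The $X^n$ are tight in $C([0,T])$. The $\A_0$-valued functions form a compact metrizable set in the weak topology of $L^2(0,T)$. By Skorokhod's theorem we may assume, along a subsequence, that $(W^n,X^n,u^{0,n},Y^n)\to(W,X,u^0,Y)$ almost surely in these topologies.

Put $u^1=\hat b(Y)$, which is the $L^2$ limit of $\hat b(Y^n)$. The state equation passes to the limit. Let $\mathbb G$ be the augmented filtration generated by $(W,\int_0^\cdot u^0,\int_0^\cdot Y)$. Then $u^0$ and $Y$ have predictable versions. Independence of the Brownian increments from the past passes to the limit, so $W$ is a $\mathbb G$-Brownian motion.

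Since $\nabla_xc_0$ is affine in $a$, identity~\eqref{eq:adj} passes to the limit when $\Phi$ is a bounded continuous non-anticipative functional of the three generating processes. A monotone class argument extends it to all bounded predictable $\Phi$. So $u^1$ is the best response to $u^0$ in $\mathbb G$.

Convexity of $L_0$ in $a$ and uniform integrability give $J_0(u)\le V(0,x,0)$. On the other hand, any $\mathbb G$-control of the leader, paired with its best response, has $\Gamma=0$. By~\eqref{eq:lower}, its cost is at least $\sup_\Lambda w^\Lambda(0,x,0)=V(0,x,0)$. Hence $u$ is an equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}(ii)]
\textbf{Step 1 - The Shock Is a Viscosity.}
The perturbed game, with state $(X,\Xi)$, satisfies Assumption~\ref{a:aff}. The follower's cost does not depend on $\Xi$, so its function~\eqref{eq:V} does not depend on the multiplier of $\Xi$. Starting $\Xi$ from $\chi$ instead of $0$ adds $\eta\chi\cdot Y(u)$ to~\eqref{eq:Jeta}. The function~\eqref{eq:V} of this game therefore has the form $w(t,x,p+\eta\chi)$. By Theorem~\ref{thm:explicit}, $w$ satisfies~\eqref{eq:class} and is a viscosity solution of
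\begin{equation}\label{eq:visc}
\partial_tw+\mathcal Aw+\min_{a\in\A_0}G^a(t,z,\nabla_xw,\nabla_pw)=0,\qquad w(T,\cdot)=g,
\end{equation}
where $\mathcal A=\frac12\tr(\sigma\sigma^\top D_x^2)+\frac{\eta^2}2\Delta_p$ and
\[
G^a(t,z,\xi,y)=L_0\big(x,a,\hat b(y)\big)+f\big(x,a,\hat b(y)\big)\cdot\xi+p\cdot\big(\nabla_xc_0(x,a)+M^\top y\big).
\]
The optimal perturbed cost is $w(0,x,0)$.

\textbf{Step 2 - Regularity.}
The operator $\mathcal A$ is uniformly elliptic with constant coefficients, and the nonlinearity is locally Lipschitz. On a bounded cylinder $w$ is Lipschitz in $z$, so we may truncate the nonlinearity at large gradients. The Cauchy--Dirichlet problem with boundary values $w$ then has a solution that is continuous up to the boundary and classical inside \cite[Chapter~V]{LSU}. Using it as a test function shows that it equals $w$. Hence $w\in C^{1,2}$ for $t<T$.

It follows that $\Theta(t,z)=\min_aG^a(t,z,Dw(t,z))$ is locally Lipschitz in $z$. Interior $L^r$ estimates for difference quotients of~\eqref{eq:visc} give $\nabla_pw\in W^{1,2}_{r,\mathrm{loc}}$ for all $r<\infty$ \cite[Chapter~IV]{LSU}.

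\textbf{Step 3 - The Drift of the Multiplier.}
Let $\hat a(t,z)$ be a Borel minimizer in~\eqref{eq:visc}. Below, $f$, $L_0$ and $\nabla_xc_0$ are evaluated at $a=\hat a$ and $b=\hat b(\nabla_pw)$. At almost every point $\Theta$ is differentiable in $p$. There, set
\[
\rho=\nabla_p\Theta-w_{px}f-\nabla_xc_0-M^\top\nabla_pw .
\]
Freeze $a=\hat a(t,z)$. Then $\Theta\le G^a(\cdot,Dw)$ everywhere, with equality at $(t,z)$. Near this point, $G^a$ is Lipschitz in $y$ with constant $C(1+|z|)$, by~\eqref{eq:class}. Moving $p$ to $p\pm se$ and letting $s\downarrow0$ gives
\[
|\rho\cdot e|\le C(1+|z|)\,|w_{pp}e|\qquad\text{for all }e\in\R^d .
\]
So $\rho$ is orthogonal to the kernel of the symmetric matrix $w_{pp}$. Put $\gamma=w_{pp}^+\rho$, with the Moore--Penrose inverse. Then $\rho=w_{pp}\gamma$, and the choice $e=w_{pp}^+\gamma$ gives $|\gamma|\le C(1+|z|)$. Set $\gamma=0$ on the remaining null set. Differentiating~\eqref{eq:visc} in $p$ now gives, almost everywhere,
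\begin{equation}\label{eq:wp}
\big(\partial_t+\mathcal A+f\cdot\nabla_x+\gamma\cdot\nabla_p\big)\nabla_pw=-\big(\nabla_xc_0+M^\top\nabla_pw\big).
\end{equation}

\textbf{Step 4 - The Follower's Response.}
Consider
\begin{equation}\label{eq:fb}
dX_s=f\big(X_s,\hat a(s,Z_s),\hat b(\nabla_pw(s,Z_s))\big)ds+\sigma\,dW_s,\qquad dP_s=\gamma(s,Z_s)\,ds+\eta\,dB_s,
\end{equation}
with $Z_0=(x,0)$. An equation with bounded Borel drift and constant invertible volatility has a unique strong solution~\cite{Ver}. The drift here grows linearly, so localization gives a strong solution with moments of all orders.

Let $Y_s=\nabla_pw(s,Z_s)$. The It\^o--Krylov formula \cite[Section~2.10]{Kry} and~\eqref{eq:wp} show that
\[
Y_s+\int_0^s\big(\nabla_xc_0+M^\top Y_r\big)dr
\]
is a local martingale on $[0,T)$. It is dominated by $C(1+\sup_s|Z_s|)$, so it is a square-integrable martingale. As $s\uparrow T$, the concave functions $w(s,X_s,\cdot)$ converge to the affine function $g(X_T,\cdot)$. Their gradients converge locally uniformly, so $Y_s\to\nabla g_1(X_T)=:Y_T$. Thus $Y$ is an adjoint process, and $u^1=\hat b(Y)$ is the best response to $u^0_s=\hat a(s,Z_s)$.

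\textbf{Step 5 - The Leader's Cost.}
It\^o's formula for $w$ and~\eqref{eq:visc} give
\[
w(0,x,0)=J_0(u)+\E\Big[P_T\cdot Y_T+\int_0^T\big(P_s\cdot(\nabla_xc_0+M^\top Y_s)-\gamma\cdot Y_s\big)ds\Big].
\]
The process $P-\eta\Xi$ starts at $0$ and is absolutely continuous, with derivative $\gamma-\eta M\Xi$. Integration by parts gives
\[
\E\big[(P_T-\eta\Xi_T)\cdot Y_T\big]=\E\int_0^T\Big((\gamma-\eta M\Xi_s)\cdot Y_s-(P_s-\eta\Xi_s)\cdot(\nabla_xc_0+M^\top Y_s)\Big)ds .
\]
Substituting this into the previous identity yields $w(0,x,0)=J_0^\eta(u)$. So $u$ is an equilibrium of the perturbed game.

Finally, $|J_0^\eta-J_0|\le C(x)\eta$ for all controls. The unperturbed value in the filtration of $(W,B)$ is still $V(0,x,0)$, since it is given by the same equation. Hence $J_0(u)\le V(0,x,0)+C(x)\eta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AEKY} G.~A. Alvarez, I.~Ekren, A.~Kratsios and X.~Yang. Neural operators can play dynamic Stackelberg games. arXiv:2411.09644, 2024.

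\bibitem{BSo} G.~Barles and P.~E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.} 4, 1991.

\bibitem{BCS} A.~Bensoussan, S.~Chen and S.~P. Sethi. The maximum principle for global solutions of stochastic Stackelberg differential games. \emph{SIAM J. Control Optim.} 53, 2015.

\bibitem{BSh} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{BSi} G.~Bloise and P.~Siconolfi. A Negishi approach to recursive contracts. \emph{Econometrica} 90, 2022.

\bibitem{CIL} M.~G. Crandall, H.~Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27, 1992.

\bibitem{FS} W.~H. Fleming and P.~E. Souganidis. On the existence of value functions of two-player, zero-sum stochastic differential games. \emph{Indiana Univ. Math. J.} 38, 1989.

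\bibitem{FK} T.~Furuya and A.~Kratsios. Polynomial scaling is possible for neural operator approximations of structured families of BSDEs. arXiv:2410.14788.

\bibitem{HRR} C.~Harris, P.~Reny and A.~Robson. The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization. \emph{Econometrica} 63, 1995.

\bibitem{Har} J.~C. Harsanyi. Games with randomly disturbed payoffs. \emph{Internat. J. Game Theory} 2, 1973.

\bibitem{HHHP} C.~Hern\'andez, N.~Hern\'andez-Santib\'a\~nez, E.~Hubert and D.~Possama\"i. Closed-loop equilibria for Stackelberg games: a story about stochastic targets. arXiv:2406.19607.

\bibitem{KMZ} C.~Karnam, J.~Ma and J.~Zhang. Dynamic approaches for some time inconsistent problems. arXiv:1604.03913.

\bibitem{KT} N.~N. Krasovskii and V.~E. Tret'yakov. Stochastic program synthesis for a positional differential game. \emph{Dokl. Akad. Nauk SSSR} 259, 1981.

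\bibitem{Kry} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{KP} F.~E. Kydland and E.~C. Prescott. Dynamic optimal taxation, rational expectations and optimal control. \emph{J. Econom. Dynam. Control} 2, 1980.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. Amer. Math. Soc., 1968.

\bibitem{LZZ} J.~Li, J.~Zhang and Z.~Zhu. Stackelberg games with a robust leader. arXiv:2607.21890, 2026.

\bibitem{MM} A.~Marcet and R.~Marimon. Recursive contracts. \emph{Econometrica} 87, 2019.

\bibitem{PSM} N.~Pavoni, C.~Sleet and M.~Messner. The dual approach to recursive optimization: theory and examples. \emph{Econometrica} 86, 2018.

\bibitem{SKZ} C.~Shen, F.~K\"ubler and Z.~Zhou. Recursive contracts in non-convex environments. arXiv:2511.20303.

\bibitem{Ver} A.~Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sb.} 39, 1981.

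\bibitem{WYZ} H.~Wang, J.~Yong and C.~Zhou. Optimal controls for forward-backward stochastic differential equations: time-inconsistency and time-consistent solutions. arXiv:2209.08994.

\bibitem{YXW} Y.~Yang, J.~Xiong and Z.~Wang. Stochastic mean-field LQ Stackelberg differential games with random coefficients: theory and a deep FBSDE Picard solver. arXiv:2605.12950, 2026.

\bibitem{Yong} J.~Yong. A leader-follower stochastic linear quadratic differential game. \emph{SIAM J. Control Optim.} 41, 2002.

\end{thebibliography}
\end{document}
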